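# A Quadratic Law for the Deadline Lost to Bit Rate, Delay and Denial of Service in Saturated Nonlinear Systems With Commuting Inputs Under Matched FDI Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A saturated plant under a matched false-data-injection attack has a smallest feasible convergence deadline $T^*$. This paper determines the order of the extra time needed when feedback crosses a link with finite bit rate, delay and denial of service. Let $h$ be the largest age of the information at the actuator. The plant is assumed smooth with commuting input fields, which covers single-input and mechanical systems. The attack is weaker than the actuator, and the target is a smooth set that can be made strictly invariant. If the encoder knows the model and the first packet is available at the start, one bit per actuator per packet brings the state into the target by $T^*+O(h^2)$ and keeps it there. No regularity of the attack or of the time-optimal control is required. Conversely, under an explicit condition at one boundary point of the target, there are initial states from which every scheme loses time of order $h^2$, whatever the packet size. The condition holds for small Lyapunov ellipsoids whenever an attacked input direction is not an eigenvector of the linearization.

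## I. Introduction

Predefined-time control lets the designer assign the settling time, but a saturated actuator cannot meet every assignment. Vu and Doan [1] observed this limit in their study of resilient integral reinforcement learning under false-data-injection (FDI) attacks. They asked for the smallest physically feasible deadline. They also asked for wall-clock guarantees that expose the tradeoff among deadline, bit rate, packet loss and denial of service (DoS).

Existing theory does not give this tradeoff. Data-rate theorems [2] and their DoS versions [3], [4] concern asymptotic stabilization. Recent work treats input-to-state stability [5] and $H_\infty$ cost [6] for linear plants. With perfect information, the best deadline follows from Pontryagin's idea of subtracting the attack set from the control set [7]. With information of age $h$, the standard estimate for extremal aiming [8] has order $\sqrt h$. Tracking the integrated input, as in sum-up rounding [9], gives order $h$, and first-order losses do occur in pursuit games with delayed information [10].

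Higher orders are known in other settings. Veliov [11], [12] obtained them for open-loop time discretization, using commutativity in the nonlinear case, but without an opponent. Second-order sliding modes [13] rely on spare control authority. At the physical deadline there may be none, since the actuator is saturated against the attack. Moreover, the optimal control may have singular arcs or infinitely many switches.

This paper shows that the loss is nevertheless of second order. The setting is a smooth plant with commuting inputs, a matched attack weaker than the actuator, a smooth strictly invariant target, and an encoder that knows the model.

The contributions are threefold. First, a one-bit law is constructed that meets the deadline $T^*+O(h^2)$ when the first packet is available at the start. It deliberately leaves part of the attack uncancelled, in an amount set by a one-sided maximal function. Second, a lower bound of the same order is proved for all coding schemes, at suitable initial states, under a pointwise condition on the target. In that case a slack $\varepsilon$ above the physical limit requires a bit rate of order $\varepsilon^{-1/2}$ and tolerates outages of order $\varepsilon^{1/2}$. Third, examples show that a first-order loss can return if the first packet is late, the drift is only Lipschitz, or a disturbance temporarily overpowers the actuator.

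The proofs use Goh's transformation [14] and the argument of Riesz's rising sun lemma [15]. Thresholds of the same maximal type appear in the representation theory of Bank and El Karoui [16]. The main new step is Lemma 3, which shows that following such a threshold with adversarial errors of size $\beta$ costs only $O(\beta^2)$.

**Notation:** $|\cdot|$ is the Euclidean norm or the Lebesgue measure of a set, and $s^+=\max\{s,0\}$. We write $L_XW=\nabla W^\top X$ and $[X,Y]=DY\,X-DX\,Y$. When a sign is transmitted, $\operatorname{sgn}0$ may be either of $\pm1$. The positive constants $c,C$ may change from line to line. They never depend on the attack signal or on the network parameters.

## II. Preliminaries and Problem Formulation

### A. Plant and Physical Deadline

As in [1], the attack is added after the saturated command:
$$\dot x=f(x)+\sum_{i=1}^m g_i(x)(u_i+a_i),\qquad |u_i|\le\bar u_i,\quad |a_i|\le\bar a_i<\bar u_i. \tag{1}$$
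Here $x\in\mathbb R^n$, and $u,a$ are measurable. Matched disturbances are included in $a$. Put $\bar v_i=\bar u_i-\bar a_i$, $\nu=\min_i\bar v_i$ and $\bar u=\max_i\bar u_i$.

**Assumption 1 (Plant).** The drift is $C^2$. The fields $g_i$ are $C^3$, complete and pointwise independent, and $[g_i,g_j]=0$. No solution of (1) escapes in finite time.

Commutation is automatic for one input, for a constant input matrix, and for mechanical systems whose force directions depend only on the configuration.

**Assumption 2 (Target).** The target is $\mathcal T=\{W\le0\}$, where $W\in C^3$ is radially unbounded and
$$H:=L_fW-\sum_i\bar v_i|L_{g_i}W|<0\quad\text{on }\{W=0\}. \tag{2}$$

By compactness, $H\le-c_0$ on $\{|W|\le\rho\}$ for some $c_0,\rho>0$.

**Definition 1 (Physical deadline).** $T^*(x_0)$ is the minimum time in which the reduced plant
$$\dot x=f(x)+\sum_i g_i(x)v_i,\qquad |v_i|\le\bar v_i, \tag{3}$$
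reaches $\mathcal T$ from $x_0$.

The set of trajectories of (3) on a bounded interval is compact, so the minimum is attained when finite. Throughout, $\Omega$ is a compact set of initial states, and $\bar T<\infty$ bounds $T^*$ on $\Omega$.

For a reference solution $(x^*,v^*)$ of (3) on $[0,T]$, define the costate and the switching functions by
$$\dot\psi=-\Big(Df(x^*)+\sum_i v_i^*Dg_i(x^*)\Big)^{\!\top}\psi,\quad \psi(T)=\nabla W(x^*(T)),\quad \sigma_i=\psi^\top g_i(x^*). \tag{4}$$
For a solution of (1) with the same initial state, define
$$e(t)=\int_0^t(u+a-v^*)\,ds,\qquad \|e\|_T^2=|e(T)|^2+\int_0^T|e|^2dt. \tag{5}$$

**Lemma 1 (Goh expansion).** Let Assumption 1 hold and $W\in C^3$. The following statements hold uniformly over compact sets of initial states, bounded horizons and all admissible inputs. First, $\dot\sigma_i=-\psi^\top[g_i,f](x^*)$, so one constant $M$ bounds $|\sigma_i|$, $|\dot\sigma_i|$ and the Lipschitz constant of $\dot\sigma_i$. Second, $|x(T)-x^*(T)|\le C\|e\|_T$. Third,
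$$W(x(T))=W(x^*(T))+\int_0^T\sigma^\top\dot e\,dt+\frac12\sum_{i,j}L_{g_i}L_{g_j}W(x^*(T))\,e_i(T)e_j(T)+\mathcal R, \tag{6}$$
where $|\mathcal R|\le C\big(|e(T)|^3+|e(T)|\int_0^T|e|+\int_0^T|e|^2\big)$. In particular, for a constant $C_G$,
$$W(x(T))\le W(x^*(T))+\int_0^T\sigma^\top\dot e\,dt+C_G\|e\|_T^2. \tag{7}$$

*Proof.* See Appendix A.

The next fact is essentially classical [7], [8].

**Proposition 1.** Under Assumption 1, no causal controller guarantees $x(T)\in\mathcal T$ for any $T<T^*(x_0)$, even with perfect information.

*Proof.* Let $a_i(t)=-(\bar a_i/\bar u_i)u_i(t-\epsilon)$, with $a=0$ before time $\epsilon$. Take $v_i^*=(\bar v_i/\bar u_i)u_i$ as reference. Then $|e_i|\le\bar a_i\epsilon$. By Lemma 1, $x(T)$ is within $C\epsilon$ of the reachable set of (3) at time $T$. That set is compact and disjoint from $\mathcal T$, so $x(T)\notin\mathcal T$ for small $\epsilon$. ∎

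### B. Network Model

An encoder observes the state history and sends a packet of $b\ge m$ bits at each time $j\delta$, $j\ge0$. The bit rate is $R=b/\delta$. A packet arrives after a delay $T_d$ unless it is jammed. In the spirit of [3], at most $\Delta/\delta+\chi j$ of any $j$ consecutive packets are jammed, where $\Delta\ge0$ and $0\le\chi<1$.

The longest admissible run of losses has length $N=\lfloor\Delta/((1-\chi)\delta)\rfloor$. The largest information age is therefore
$$h=T_d+(N+1)\delta,\qquad \frac{h_*}2\le h\le h_*:=\frac bR+T_d+\frac{\Delta}{1-\chi}. \tag{8}$$
Unless stated otherwise, packet $0$ is available to the actuator at time $0$. This is no restriction when the initial state is known in advance.

**Definition 2 (Guaranteed deadline).** A scheme consists of a deterministic causal encoder and a deterministic decoder that may generate any admissible waveform from the packets received so far. Its deadline $T_p(x_0)$ is the least time after which $x(t)\in\mathcal T$ permanently, for every attack and every admissible jamming pattern.

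## III. One-Bit Resilient Control Law

Suppose that $v^*$ minimizes $W(x(T))$ for (3). The maximum principle gives $v_i^*=-\bar v_i\operatorname{sgn}\sigma_i$ almost everywhere on $\{\sigma_i\ne0\}$. There the actuator is saturated and the nominal attack opposes it fully.

Any other attack lowers the linear term in (7), by $|\sigma_i|$ per unit of $e_i$, but it feeds the quadratic term. Undoing one unit of $e_i$ costs the value of $|\sigma_i|$ at the time of undoing. Cancelling everything one delay later therefore leaves an error of order $h|\dot\sigma_i|$ per unit. The law below retains enough of $e_i$ to pay for these errors.

### A. Retention Threshold

Let $\pi:[t_0,t_1]\to[0,\infty)$, and let $M$ bound $\pi$, $|\dot\pi|$ and the Lipschitz constant of $\dot\pi$. Write $\|\dot\pi\|$ for the maximum of $|\dot\pi|$ on $[t_0,t_1]$.

If $\pi(t_1)=0$, put $\hat t=t_1$. Otherwise put $\hat t=t_1+1$ and extend $\pi$ linearly to $\pi(\hat t)=0$. Let $w=-\dot\pi$ and fix $\Lambda\ge4M/\nu$. For $t<\hat t$, define
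$$\Theta^0(t)=\frac1\Lambda\sup_{t<s\le\hat t}\frac1{s-t}\int_t^sw,\qquad \Theta^1(t)=\frac{\pi(t_1)}\Lambda+\nu(t_1-t)^+,\qquad \Theta=\min\{\Theta^0,\Theta^1\}, \tag{9}$$
and set $\Theta(\hat t)=\pi(t_1)/\Lambda$.

**Lemma 2.** The function $\Theta$ is nonnegative and $\nu$-Lipschitz. It equals $\pi(t_1)/\Lambda$ on $[t_1,\hat t]$, and it vanishes at $t_0$ if $\pi(t_0)=0$.

*Proof.* The choice $s=\hat t$ gives $\Theta^0\ge0$. If $\pi(t_0)=0$, every mean in (9) starting at $t_0$ is nonpositive.

Let $t<t_1$. For $s=t+\vartheta(t_1-t)$ with $0<\vartheta\le1$, the mean is $\int_0^1w(t+\vartheta\xi(t_1-t))\,d\xi$, which is $M$-Lipschitz in $t$. If $\hat t>t_1$, the mean is monotone in $s$ on $[t_1,\hat t]$. Only its value $\pi(t)/(\hat t-t)$ at $s=\hat t$ must then be added, and this is $2M$-Lipschitz. Hence $\Theta$ is $\nu$-Lipschitz on $[t_0,t_1)$.

Finally, $\Theta^0(t_1-)\ge\pi(t_1)/\Lambda=\Theta^1(t_1)$, and both functions equal this value on $[t_1,\hat t)$. So $\Theta$ is continuous at $t_1$. ∎

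**Lemma 3 (Robust retention inequality).** Let $\beta>0$. Let $I$ be Lipschitz on $[t_0,t_1]$, with $I(t_0)\le\beta$ and
$$-\beta\le I\le\Theta+\beta,\qquad \dot I\ge0\ \text{ a.e. on }\{I<\Theta-\beta\}. \tag{10}$$
Extend $I$ as a constant to $[t_1,\hat t]$. Then
$$\int_{t_0}^{t_1}\pi\dot I\,dt\ \ge\ \frac\Lambda{16}\int_{t_0}^{\hat t}I^2dt-300\,\beta^2\Big(\Lambda(\hat t-t_0)+\frac{\|\dot\pi\|}\nu\Big). \tag{11}$$

*Proof.* By the area formula, for almost every level $\lambda$ the set $\{I=\lambda\}$ is a finite subset of $(t_0,t_1)$ on which $\dot I$ exists and is nonzero. Moreover,
$$\int\pi\dot I\,dt=\int_{-\beta}^\infty S(\lambda)\,d\lambda,\qquad S(\lambda)=\sum_{\text{upcrossings}}\pi-\sum_{\text{downcrossings}}\pi .$$
Fix such a level. Put $\mu_+=\lambda+\beta$, $\mu_-=\lambda-2\beta$ and
$$Z=\{t\in[t_0,t_1]:\Theta^1(t)\le\mu_+\}.$$
The set $Z$ is empty or an interval ending at $t_1$, and $|Z|\le(\mu_+-\Theta^1(t_1))^+/\nu$.

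*Step 1: Downcrossings.* At a downcrossing $t$, (10) forces $\Theta(t)\le\mu_+$. For every $s\in(t,\hat t]$ it follows that
$$\int_t^sw\le\Lambda\mu_+(s-t)+\|\dot\pi\|\,\big|[t,s]\cap Z\big|. \tag{12}$$
Indeed, if $t\notin Z$, then $\Theta^0(t)\le\mu_+$. If $t\in Z$, then $[t,t_1]\subset Z$, and $w=\pi(t_1)\le\Lambda\mu_+$ after $t_1$.

*Step 2: Low levels.* Let $-\beta<\lambda\le4\beta$. Pair each downcrossing with the next upcrossing, or with $\hat t$ if there is none. An unpaired upcrossing contributes $\pi\ge0$. Since $\mu_+\le5\beta$, summing (12) gives
$$S(\lambda)\ge-5\beta\big(\Lambda(\hat t-t_0)+\|\dot\pi\|/\nu\big).$$

*Step 3: Blocks at high levels.* Let $\lambda>4\beta$, so that $\mu_-\ge\lambda/2$ and $\mu_+\le5\lambda/4$. In $[t_0,\hat t]$, put
$$E=\{I>\lambda\},\qquad \mathcal N=\{|I-\lambda|\le3\beta\}.$$
Since $I(t_0)<\lambda$ and $\pi(\hat t)=0$, we have $S(\lambda)=\int_Ew$.

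Let $\alpha$ be the first upcrossing, and let $\omega$ minimize $\pi(s)+\Lambda\mu_-s$ over $[\alpha,\hat t]$. Call $[\alpha,\omega]$ a block. Minimality gives
$$\int_\alpha^\omega w\ge\Lambda\mu_-(\omega-\alpha),\qquad \Theta^0\ge\mu_-\ \text{ on }[\alpha,\omega).$$
If $\omega<\hat t$, it also gives $\Theta^0(\omega)\le\mu_-$, so $I(\omega)\le\lambda-\beta$. In particular, $\omega>\alpha$.

Repeat from the first upcrossing after $\omega$. This produces finitely many disjoint blocks whose union $\mathcal B$ covers $E$. Up to finitely many points, $\mathcal B\setminus E$ consists of intervals that start at downcrossings.

We claim that
$$S(\lambda)\ge\frac{\Lambda\lambda}4|E|-\frac{5\Lambda\lambda}4|\mathcal N|-\frac{3\beta\|\dot\pi\|}\nu\,\mathbf 1\{\mu_-\le\Theta^1(t_1)\le\mu_+\}. \tag{13}$$

*Case 1: $\Theta^1(t_1)\ge\mu_-$.* Then $\Theta\ge\mu_-$ on every block. By (10), $I$ cannot fall below $\mu_--\beta=\lambda-3\beta$ there, so $\mathcal B\setminus E\subset\mathcal N$. By (12),
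$$S(\lambda)=\int_{\mathcal B}w-\int_{\mathcal B\setminus E}w\ge\Lambda\mu_-|E|-\Lambda\mu_+|\mathcal N|-\|\dot\pi\||Z|.$$
Here $|Z|\le3\beta/\nu$, and $Z$ is empty unless $\Theta^1(t_1)\le\mu_+$. This proves (13).

*Case 2: $\Theta^1(t_1)<\mu_-$.* Then $w<\Lambda\mu_-$ after $t_1$, so all blocks end by $t_1$. Write $Z=[\tau,t_1]$. Within $[t_0,t_1]$, the mean of $w$ over an interval is $M/2$-Lipschitz in the right endpoint. Moving that endpoint within $Z$ therefore changes the mean by at most
$$\frac{M|Z|}2\le\frac{M\mu_+}{2\nu}\le\frac{\Lambda\lambda}4.$$

Truncate the blocks at $\tau$. On each nonempty truncated block, the mean of $w$ is at least $\Lambda\mu_--\Lambda\lambda/4\ge\Lambda\lambda/4$. Also $\Theta\ge\mu_-$ there. The argument of Case 1 gives
$$\int_{E\setminus Z}w\ge\frac{\Lambda\lambda}4|E\setminus Z|-\Lambda\mu_+|\mathcal N|.$$

If $t\in E\cap Z$, then $\Theta^0(t)>\mu_-$ by (10). Some mean of $w$ over $[t,s]$ thus exceeds $\Lambda\mu_-$. Since $w<\Lambda\mu_-$ after $t_1$, we may take $s\le t_1$. Moving $s$ back to $t$ gives $w(t)\ge\Lambda\lambda/4$. This proves (13) again.

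*Step 4: Integration over levels.* At each time,
$$\int_{4\beta}^\infty\lambda\,\mathbf 1\{I>\lambda\}\,d\lambda\ge\frac{I^2}2-8\beta^2,\qquad \int_{4\beta}^\infty\lambda\,\mathbf 1\{|I-\lambda|\le3\beta\}\,d\lambda\le6\beta(|I|+3\beta).$$
Per unit time, the first two terms of (13) therefore contribute at least
$$\Lambda\big(I^2/8-7.5\beta|I|-24.5\beta^2\big)\ge\Lambda\big(I^2/16-250\beta^2\big).$$
The last term of (13) contributes at least $-9\beta^2\|\dot\pi\|/\nu$. The low levels contribute at least $-25\beta^2(\Lambda(\hat t-t_0)+\|\dot\pi\|/\nu)$. Adding these bounds proves (11). ∎

### B. Encoder and Actuator

Fix $x_0\in\Omega$, a horizon $T\le\bar T$, and a minimizer $v^*$ of $W(x(T))$ for (3). Set
$$\Lambda=\max\{4M/\nu,\ 32(C_G+1)\}.$$
On the closure of each component of $\{\sigma_i\ne0\}\subset[0,T]$, apply (9) to $\pi=|\sigma_i|$ and put $\theta_i=-\operatorname{sgn}(\sigma_i)\Theta$. Put $\theta_i=0$ where $\sigma_i=0$. By Lemma 2, $\theta_i$ is $\nu$-Lipschitz on $[0,T]$ and $\theta_i(T)=-\sigma_i(T)/\Lambda$.

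The encoder transmits the signs of
$$s_i(t)=\begin{cases}e_i(t)-\theta_i(t),&t<T,\\ L_{g_i}W(x(t)),&t\ge T.\end{cases} \tag{14}$$
Because the $g_i$ are independent, the state history determines $u+a$ and hence $e$. No acknowledgments and no separate measurement of the attack are needed.

The actuator holds the latest bits. The analysis uses only the following property: for some $h_0\in[0,h]$, every $t\ge h_0$ and every $i$,
$$u_i(t)=-\bar u_i\operatorname{sgn}s_i(t')\quad\text{for some }t'\in[(t-h)^+,t]. \tag{15}$$
Before $h_0$, the input may be any admissible signal. The network of Section II-B gives (15) with $h_0=0$. If packet $0$ can also be delayed or jammed, it gives (15) with $h_0\le h$. Property (15) also allows variable delays and asynchronous channels.

**Theorem 1 (Second-order terminal guarantee).** Let Assumption 1 and (15) hold, and let $W\in C^3$. For every attack,
$$W(x(T))\le W(x^*(T))-\|e\|_T^2+C(h_0+h^2), \tag{16}$$
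with $C$ uniform in $x_0\in\Omega$ and $T\le\bar T$.

*Proof.* Put $\tilde e(t)=e(t)-e(\min\{t,h_0\})$ and $\beta=5\bar uh$. Since $|\dot e_i|\le2\bar u$, we have $|\tilde e_i-e_i|\le2\bar uh$, and $e_i-\theta_i$ is $3\bar u$-Lipschitz. Hence, almost everywhere on $[h_0,T]$, (15) gives
$$\tilde e_i>\theta_i+\beta\ \Rightarrow\ \dot{\tilde e}_i\le-\bar v_i-v_i^*\le0,\qquad \tilde e_i<\theta_i-\beta\ \Rightarrow\ \dot{\tilde e}_i\ge\bar v_i-v_i^*\ge0. \tag{17}$$

Where $\theta_i>0$, we have $\sigma_i<0$ and $v_i^*=\bar v_i$, so the first derivative bound is at most $-2\nu$. Thus $\tilde e_i-\theta_i^+$ is nonincreasing wherever it exceeds $\beta$. Since $\tilde e=0$ up to $h_0$, this and the symmetric argument give
$$\min\{\theta_i,0\}-\beta\le\tilde e_i\le\max\{\theta_i,0\}+\beta. \tag{18}$$

By (17) and (18), $I=-\operatorname{sgn}(\sigma_i)\tilde e_i$ satisfies the hypotheses of Lemma 3 on each component of $\{\sigma_i\ne0\}$. There $\sigma_i\dot{\tilde e}_i=-\pi\dot I$.

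Sum (11) over the components, which may be infinitely many. Their extended lengths total at most $T+1$. If $\sigma_i$ vanishes at both ends of a component, Rolle's theorem gives $\|\dot\pi\|\le M(t_1-t_0)$. At most two components are not of this kind, so $\sum\|\dot\pi\|\le M(T+2)$.

On $\{\sigma_i=0\}$, (18) gives $|\tilde e_i|\le\beta$. If $\sigma_i(T)\ne0$, the extension to $\hat t=T+1$ supplies the term $\tilde e_i(T)^2$. Consequently,
$$\int_0^T\sigma^\top\dot{\tilde e}\,dt\le-\frac\Lambda{16}\|\tilde e\|_T^2+Ch^2.$$
Replacing $\tilde e$ by $e$ changes the left side by at most $Ch_0$. Also $\|e\|_T^2\le2\|\tilde e\|_T^2+Ch^2$. Now (7) and the choice of $\Lambda$ give (16). ∎

**Remark 1 (Number of switches).** The error on each arc between two zeros of $\sigma_i$ is proportional to the length of that arc. The estimate therefore does not depend on the number of switches. It covers singular arcs, Fuller chattering and nonunique optimal controls.

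## IV. Predefined-Time Closed Loop

The terminal estimate is now converted into a permanent wall-clock guarantee. The negative term in (16) pays for old bits that remain in use after time $T$.

**Theorem 2 (Wall-clock deadline).** Under Assumptions 1 and 2, there are $C,\bar h>0$ with the following property. Let $x_0\in\Omega$ and $h\le\bar h$, and use (14)–(15) with $T=T^*(x_0)$. Then, for every attack,
$$x(t)\in\mathcal T\qquad\text{for all }t\ge T^*(x_0)+C(h_0+h^2).$$

*Proof.* By the choice of $T$, $W(x^*(T))\le0$. Call channel $i$ misdirected at time $t$ if $u_i(t)\ne-\bar u_i\operatorname{sgn}L_{g_i}W(x(t))$. Then
$$\dot W\le H+2\bar u\sum_{i\text{ misdirected}}|L_{g_i}W|.$$
Consider a time $t\ge\max\{T,h_0\}$ with $|W(x(t))|\le\rho$, and a misdirected channel whose bit was computed at $t'$.

If $t'\ge T$, then $L_{g_i}W(x(\cdot))$ vanishes somewhere in $[t',t]$. Hence $|L_{g_i}W(x(t))|\le Ch$.

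If $t'<T$, then $t<T+h$, and Lemma 1 gives
$$|L_{g_i}W(x(t))-\sigma_i(T)|\le C(\|e\|_T+h).$$
If the bit agrees with the sign of $\sigma_i(T)$, misdirection implies $|L_{g_i}W(x(t))|\le C(\|e\|_T+h)$. If it does not, note that $s_i(t')$ is within $3\bar uh$ of $e_i(T)+\sigma_i(T)/\Lambda$. Then $|\sigma_i(T)|\le\Lambda(|e_i(T)|+3\bar uh)$, and the same bound follows.

For small $h$, almost everywhere on $\{t\ge T:|W|\le\rho\}$ we therefore have
$$\dot W\le-\frac{c_0}2+\zeta(t),\qquad \zeta(t)=C\,\mathbf 1\{t\le h_0\}+C\|e\|_T\,\mathbf 1\{t\le T+h\}.$$
Since $\|e\|_T$ is uniformly bounded, both $\int_T^\infty\zeta$ and $W(x(T))$ are below $\rho/2$ for small $h$. So $W$ never reaches $\rho$ after $T$, and it cannot rise from $-\rho$ to $0$.

Suppose $W(x(t))>0$ for some $t\ge T$. Then $|W|\le\rho$ throughout $[T,t]$, and (16) gives
$$0<-\|e\|_T^2+Ch\|e\|_T+C(h_0+h^2)-\frac{c_0}2(t-T).$$
The first two terms total at most $Ch^2$. Hence $t-T<C(h_0+h^2)$. ∎

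**Remark 2 (Deadline accounting).** Only the wait for the first packet enters at first order. All later outages together cost $O(h^2)$, even if they occupy most of the maneuver. With Proposition 1, the theorem also identifies $T^*$ as the infimum of the feasible deadlines.

## V. Converse Bounds and the Deadline–Rate Law

A controller is *blind* on $[j_0,j_1]$ if any two attacks that agree before $j_0$ produce the same control up to $j_1$. No other restriction on its information is imposed in Theorem 3.

**Definition 3 (Vulnerable point).** A point $p$ with $W(p)=0$ is vulnerable if, after relabeling the channels,
$$L_{g_1}W(p)=0,\qquad L_{g_j}W(p)\ne0\ \ (j\ge2),\qquad 0<\gamma<2\bar a_1K, \tag{19}$$
where $\gamma=|L_{[g_1,f]}W(p)|$ and $K=L_{g_1}^2W(p)$.

**Theorem 3 (Cost of one outage).** Let Assumptions 1 and 2 hold and let $p$ be vulnerable. Every neighborhood of $p$ contains a state $x_0$ for which there are $t_s\in(0,T^*(x_0))$ and $c,\ell_0>0$ with the following property. A controller that is blind on $[t_s-\ell,t_s]$ or on $[t_s,t_s+\ell]$, with $0<\ell\le\ell_0$, cannot guarantee the deadline $T^*(x_0)+c\ell^2$.

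*Proof.* By (19), we can fix $\epsilon\in(0,\gamma/2)$ such that
$$\kappa:=\frac{K-\epsilon}2-\frac{\gamma+\epsilon}{4\bar a_1}-\epsilon>0.$$

*Step 1: An extremal with one switch.* Let $T$ be small. Integrate (3) and (4) backward from a boundary point $p'$ with $|p'-p|\le T$. Whatever the input, the state and costate remain within $O(T)$ of $(p,\nabla W(p))$. Hence $\dot\sigma_1$ has a fixed sign and modulus in $[\gamma-\epsilon,\gamma+\epsilon]$. Also $|\sigma_j|\ge c_1>0$ for $j\ge2$, and $L_{g_1}^2W(p')\ge K-\epsilon$.

By (2), the boundary is a regular hypersurface. The vector $g_1(p)$ is tangent to it and $K>0$, so $L_{g_1}W$ takes both signs on the boundary arbitrarily near $p$. Choose $p'$ so that $L_{g_1}W(p')$ has the sign of $\dot\sigma_1$ and modulus below $\gamma T/2$.

Integrate backward with $v_i^*=-\bar v_i\operatorname{sgn}\sigma_i$. Then $\sigma_1$ has exactly one zero $t_s\in(0,T)$. Put $x_0=x^*(0)$.

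*Step 2: A lower expansion.* Let $u_i^*=-\bar u_i\operatorname{sgn}\sigma_i$ and $a_i^*=\bar a_i\operatorname{sgn}\sigma_i$. Consider the attack that equals $a^*$, except that $a_1$ is reversed on an interval of length $q/(2\bar a_1)$ with endpoint $t_s$. For any control, put
$$\eta_i=\int_0^T|u_i-u_i^*|\,dt,\qquad \Pi=\sum_i\int_0^T|\sigma_i||u_i-u_i^*|\,dt.$$
Since $|\sigma_1(t)|\ge\gamma|t-t_s|/2$ and $|u_1-u_1^*|\le2\bar u_1$,
$$\Pi\ge c_2(\eta_1^2+\eta_2+\dots+\eta_m),$$
with $c_2$ independent of $T$. Moreover,
$$\int_0^T\sigma^\top\dot e\,dt\ge\Pi-\frac{(\gamma+\epsilon)q^2}{4\bar a_1},\qquad \sup|e|\le q+\sum_i\eta_i\le CT.$$
In (6), the remainder and the quadratic terms other than the one in $e_1(T)^2$ are therefore bounded by $CT(\Pi+q^2)$. Fixing $T$ small enough gives
$$W(x(T))\ge\frac\Pi2+\frac{K-\epsilon}2e_1(T)^2-\Big(\frac{\gamma+\epsilon}{4\bar a_1}+\epsilon\Big)q^2. \tag{20}$$

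Every input of (3) has the form $u+a^*$ with $u$ admissible. So (20) with $q=0$ gives $W(x(T))\ge0$ for all reduced trajectories. If one of them reached $\mathcal T$ before $T$, condition (2) would allow a continuation with $W(x(T))<0$. Hence $T^*(x_0)=T$.

*Step 3: Two indistinguishable runs.* Suppose that a controller blind on $J$, one of the two stated intervals, guarantees $T+c\ell^2$. Then $W(x(T))\le Cc\ell^2$ in every run. In the run with $q=0$, (20) gives $\eta_1\le\eta^0:=C\sqrt c\,\ell$.

In a second run, reverse $a_1$ inside $J$, with
$$q=\ell\min\{2\bar a_1,\ \gamma/(4K)\}.$$
The two controls agree up to the end of $J$. Let $\eta^1$ be the integral of $|u_1-u_1^*|$ after $J$ in the second run.

If $J$ precedes $t_s$, every later deviation $u_1-u_1^*$ has the same sign as the change in the attack. Thus $|e_1(T)|\ge q-\eta^0$.

If $J$ follows $t_s$, then $|e_1(T)|\ge q-\eta^0-\eta^1$. In this case $|\sigma_1|\ge\gamma\ell/2$ after $J$, so $\Pi/2\ge Kq\eta^1$.

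Insert $e_1(T)^2\ge2q|e_1(T)|-q^2$ into (20). In both cases,
$$Cc\ell^2\ge W(x(T))\ge\kappa q^2-Kq\eta^0.$$
Since $q/\ell$ is a fixed positive number, this is impossible for small $c$. ∎

Define the deadline loss of the network by
$$\mathcal E=\inf_{\text{schemes}}\ \sup_{x_0\in\Omega}\big[T_p(x_0)-T^*(x_0)\big].$$

**Theorem 4 (Quadratic law).** Let Assumptions 1 and 2 hold, let $\Omega$ contain a neighborhood of a vulnerable point, and let packet $0$ be available at time $0$. For all sufficiently small $h_*$,
$$c\Big(\frac bR+T_d+\frac\Delta{1-\chi}\Big)^2\le\mathcal E\le C\Big(\frac bR+T_d+\frac\Delta{1-\chi}\Big)^2. \tag{21}$$
The upper bound uses only $m$ bits of each packet.

*Proof.* The upper bound is Theorem 2 with $h_0=0$.

For the lower bound, take $x_0\in\Omega$ and $t_s$ from Theorem 3, and put $j=\lfloor t_s/\delta\rfloor$. Jam packets $j+1,\dots,j+N$ and no others, which is admissible. Every scheme is then blind on $[j\delta,j\delta+h]$. This interval contains $t_s$, so it contains an interval of length $h/2$ with endpoint $t_s$. Apply Theorem 3 and (8). ∎

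The hypotheses on the target hold for the usual terminal sets.

**Proposition 2 (Lyapunov ellipsoids).** Let Assumption 1 hold with $f(0)=0$. Put $A=Df(0)$, and let $B$ have columns $B_i=g_i(0)$. Let $P>0$ and $\mathbf K$ satisfy
$$(A+B\mathbf K)^\top P+P(A+B\mathbf K)<0.$$
Suppose $\bar a_1>0$ and $B_1$ is not an eigenvector of $A$. Then, for all small $r>0$, the function $W=x^\top Px-r^2$ satisfies Assumption 2 and has a vulnerable point.

*Proof.* For small $r$, the input $v=\mathbf Kx$ is admissible on the boundary and gives $\dot W<0$. This proves (2).

None of $AB_1,B_2,\dots,B_m$ is a multiple of $B_1$. So there is $\xi$ with $\xi^\top P\xi=1$ and $\xi^\top PB_1=0$ such that $\xi^\top PAB_1\neq0$ and $\xi^\top PB_j\ne0$ for $j\ge2$. The implicit function theorem, applied along the tangent direction $B_1$, gives $\xi_r\to\xi$ on the same ellipsoid with $\xi_r^\top Pg_1(r\xi_r)=0$.

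At $p=r\xi_r$, the first two conditions of (19) hold. Finally, $\gamma=2r(|\xi^\top PAB_1|+o(1))$ and $K\to2B_1^\top PB_1$, which gives the third. ∎

**Proposition 3 (First-order losses).** In each of the following situations there is a single-input plant, with the unit ball as target, for which every scheme loses at least $ch$ relative to perfect information:

1. the initial state is unknown and no packet arrives before time $h$;
2. the drift is only locally Lipschitz, and the sampling period is $h$;
3. a disturbance $k(x)d$ temporarily exceeds the actuator bound, and the delay is $h$.

*Proof.* See Appendix B.

## VI. Illustration

The two-link manipulator of [1] has dynamics
$$\mathbf M(\mathbf q)\ddot{\mathbf q}+\mathbf C(\mathbf q,\dot{\mathbf q})\dot{\mathbf q}+\mathbf D\dot{\mathbf q}+\mathbf G(\mathbf q)=u+a+\tau_d,$$
with $\bar u_i=8$. Its attack and torque disturbance are both matched. Adding the amplitudes listed in [1] gives the bounds $\bar a_1=3.61$ and $\bar a_2=3.19$.

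The input flows shift $\dot{\mathbf q}$ along the columns of $\mathbf M^{-1}(\mathbf q)$ and leave $\mathbf q$ fixed. They are therefore complete and commute. The energy balance excludes finite escape, so Assumption 1 holds.

The linearization is controllable. The position component of $B_1$ is zero while that of $AB_1$ is not, so Proposition 2 applies.

For every small Lyapunov ellipsoid, the physical deadline against all signals within these bounds is thus the minimum time with torque limits $(4.39,\,4.81)$. On any compact neighborhood of the ellipsoid where this time is bounded, the network loss obeys (21). Two bits per packet attain that order.

## VII. Discussion

Under the hypotheses of Theorem 4, a small slack $\varepsilon$ is attainable, up to constant factors, exactly when
$$R\gtrsim\varepsilon^{-1/2},\qquad T_d\lesssim\varepsilon^{1/2},\qquad \Delta\lesssim(1-\chi)\,\varepsilon^{1/2},$$
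with packets of $m$ bits. Finer quantization cannot improve the order, because Theorem 3 allows exact measurements.

The results have several limits. The lower bound concerns the worst initial state and is not asserted for every state. The constants depend on the target and are not claimed to be uniform as it shrinks. Whether the upper bound holds for noncommuting inputs remains open; area terms then enter (6), and $\dot\sigma$ need not be Lipschitz.

The encoder also uses the model and an optimal reference, so the networked learning problem raised in [1] is not solved here. The lower bounds do apply to learning controllers. A bounded matched error in the drift can be included in $a$, provided the combined bound stays below the actuator limit.

## VIII. Conclusion

For smooth saturated plants with commuting inputs and matched attacks weaker than the actuator, information of age $h$ postpones entry into a smooth strictly invariant target by $O(h^2)$, once the first packet is available. A model-based encoder achieves this with one bit per actuator and no assumption on the switching structure. When the target has a vulnerable point, no scheme achieves a better order in the worst case.

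## Appendix A: Proof of Lemma 1

Differentiating $\sigma_i$ gives
$$\dot\sigma_i=-\psi^\top[g_i,f]-\sum_jv_j^*\psi^\top[g_i,g_j]=-\psi^\top[g_i,f].$$
All trajectories remain in a compact set, so $x^*$ and $\psi$ are uniformly bounded and Lipschitz. This gives $M$.

Let $G(e,\cdot)$ be the time-one flow of $\sum_ie_ig_i$. The map $G$ is $C^3$. Commutation gives $\partial_{e_i}G=g_i(G)=D_zG\,g_i(z)$. Writing $x=G(e,z)$ therefore turns (1) into
$$\dot z=F(e,z)+\sum_ig_i(z)v_i^*,\qquad F=(D_zG)^{-1}f(G).$$
Here $F\in C^2$, $F(0,\cdot)=f$ and $\partial_{e_i}F(0,\cdot)=[g_i,f]$. Both $e$ and $z=G(-e,x)$ stay in compact sets.

Put $y=z-x^*$, so that $y(0)=0$. Gronwall's inequality gives $\sup|y|\le C\int_0^T|e|$, which proves the bound on $x(T)-x^*(T)$. Taylor's formula and (4) give
$$\frac d{dt}\psi^\top y=-\dot\sigma^\top e+O(|e|^2+|y|^2).$$
At time $T$,
$$W(G(e,z))=W(x^*)+\sigma^\top e+\frac12\sum_{i,j}L_{g_i}L_{g_j}W(x^*)e_ie_j+\psi^\top y+O(|e|^3+|e||y|+|y|^2).$$
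Since $\sigma(T)^\top e(T)-\int_0^T\dot\sigma^\top e=\int_0^T\sigma^\top\dot e$, these identities give (6). Boundedness of $e$ and the Cauchy–Schwarz inequality give (7). ∎

## Appendix B: Proof of Proposition 3

In all three examples, $\bar u=1$, $W=|x|^2-1$ and $h$ is small.

*1) Late first packet.* Take $\dot x=u+a$ and $\Omega=\{-2,2\}$. The control on $[0,h]$ is the same for both initial states, so $x_0\int_0^hu\ge0$ for one of them. Under the outward attack, $|x(h)|\ge2$. The deadline is at least $T^*+h$.

*2) Lipschitz drift.* Take $0<\bar a<1$ and
$$\dot y=u+a,\qquad \dot z=-z\big(1-\tfrac12\min\{|y|,1\}\big),\qquad x_0=(0,\exp1).$$
Then $T^*=1$. After time $t$ in a sampling period, the two constant attacks $\pm\bar a$ produce values of $y$ that differ by $2\bar at$. One of them gives $\int\min\{|y|,1\}\ge\bar ah^2/2$ over that period. Choosing it in every period yields $\ln z(1)\ge\bar ah/8$. Since $\ln z$ decreases at rate at most one, the deadline is at least $1+\bar ah/8$.

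*3) Dominant disturbance.* Take no attack, $|d|\le1$, and
$$\dot y=u+k(z)d,\qquad \dot z=-z,\qquad x_0=(0,\exp3).$$
Choose a smooth $k\ge0$ such that $\tilde k(t)=k(z(t))$ is supported in $[1,2]$, exceeds one exactly on an interval $(t_a,t_b)$, and satisfies $\int_{t_a}^2\tilde k=5$. Put $\bar y(t)=\int_{t_a}^t(\tilde k-1)$.

With perfect information, the feedback $u=-\operatorname{sgn}y$, in the Filippov sense, keeps $y=0$ until $t_a$ and $|y|\le\bar y^+$ afterward. It meets the deadline $T_0\in(t_a+4,t_a+5)$ defined by $\bar y(T_0)^2+z(T_0)^2=1$.

With delay $h$, let $d=0$ until $t_a-h$ and $d=\pm1$ afterward. Since $\tilde k(t_a)=1$, one of the two signs gives $\pm y(t_a)\ge h/2$. Then $|y(T_0)|\ge\bar y(T_0)+h/2$, so $W(x(T_0))\ge\bar y(T_0)h$. As $\dot W$ is bounded, the deadline is at least $T_0+ch$. ∎
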